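# Learning Value Functions without Common Knowledge in Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of an information set can depend on the range over its entire common-knowledge public state. We ask what happens when a model is trained on exact values but sees only the part of the range within $k$ orders of knowledge. Its predictions can be useless as estimates and unsound for depth-limited solving. We prove that the average of the least-squares predictors of orders $1,\dots,K$ is nevertheless sound up to an expected error of $O(\log A/K)$. Here $A$ counts the pure strategies below a single history, and the trunk has bounded depth and branching. The bound holds for every training distribution and every choice among the optimal values, regardless of the size of the public state. No value function that uses $K$ orders of knowledge can do better in the worst case, up to a constant factor. We also show that the necessary order of knowledge can grow exponentially with the remaining depth of the game.

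## 1 Introduction

Depth-limited solvers such as CFR-D [Burch et al., 2014] and DeepStack [Moravčík et al., 2017] replace the lower part of a game by a value function, which maps ranges to counterfactual values. Kovařík and Lisý [2019] define these functions for general extensive-form games and prove two facts about them. First, the set of optimal outputs is convex, so a model that averages different optimal labels remains correct (their Proposition 10). Second, one value can depend on every part of the range in the common-knowledge public state (their Theorem 12).

The first fact justifies learning only if the model receives the input demanded by the second. In games such as dark chess, this input is too large to enumerate [Zhang and Sandholm, 2021]. The natural remedy is to show each output only the nearby part of the range. Each coordinate of the label is then averaged over a *different* set of situations, and convexity no longer applies. What does such a model learn, and can a solver rely on it?

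We give the following answer.

- A least-squares model with a single input radius can be unsound by a constant, however large the radius is (Example 11). For most radii up to $K$, its error is of order $1/\sqrt K$ at worst, and this rate is attained (Proposition 10, Example 11).
- The plain average of the models with radii $1,\dots,K$ has error $O(\log A/K)$ (Theorem 6). This holds even when the labels are locally unpredictable (Example 9). It suffices that one of the players has few strategies.
- No local value function, learned or designed, improves on this worst-case bound by more than a constant factor. Subgames of depth $D$ can require radius $2^{\Omega(D)}$ (Theorem 8).

The upper bound rests on the observation that the errors made at different radii are martingale increments, so they largely cancel. Section 5.4 compares these results with earlier work.

## 2 Background

### 2.1 Trunks, ranges, and plans

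We consider a finite two-player zero-sum extensive-form game with perfect recall and utilities in $[-1,1]$. Player 1 maximizes. The **exploitability** of a strategy profile is the average, over the two players, of the amount by which the player's worst-case utility falls short of their game value.

We fix a trunk and denote by $S$ the set of non-terminal histories at its bottom. As in [Kovařík and Lisý, 2019], $S$ is a union of public states, and none of its histories extends another. We use the following notation.

- $\mathcal I_1$ and $\mathcal I_2$ are the partitions of $S$ into the players' augmented information sets (**infosets**), and $\mathcal I$ is their disjoint union. A history $h$ lies in $I_h\in\mathcal I_1$ and $J_h\in\mathcal I_2$. Its chance reach probability is $c(h)>0$.
- A **range** $r=(r_1,r_2)\in[0,1]^{\mathcal I}$ gives each infoset's reach probability for its owner. The ranges of all trunk strategies form a product of polytopes $R=R_1\times R_2$, and they satisfy
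$$\sum_{h\in S}c(h)\,r(I_h)\,r(J_h)\le 1. \tag{1}$$
- A **plan** at an infoset is a pure strategy of its owner below that infoset. Plans $a$ at $I_h$ and $b$ at $J_h$ give the expected utility $u_h(a,b)$ below $h$. By perfect recall, continuation strategies can be written as $x=(x_I)$ and $y=(y_J)$, where $x_I$ and $y_J$ are distributions over plans.

Our bounds use two parameters. Let $A$ be the least number such that every matrix $u_h$ has at most $A$ distinct rows and at most $A$ distinct columns. Let
$$B:=\max_{r\in R}\ \max\Big\{\sum_h c(h)r(I_h),\ \sum_h c(h)r(J_h)\Big\}.$$

Suppose the players have at most $\beta\ge2$ actions per move. If each moves at most $d$ times in the trunk, then (1), applied to a uniformly random opponent, gives $B\le\beta^d$. If they make at most $D$ moves in total below $S$, we may take $\ln A\le\beta^D\ln\beta$. Indeed, drawing all later chance moves in advance only splits $h$ into indistinguishable copies, each with at most $\beta^D$ decision nodes below it. Neither bound involves $|S|$.

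### 2.2 Optimal counterfactual values

The subgame at a range $r$ has the utility and value
$$U(r;x,y):=\sum_h c(h)r(I_h)r(J_h)\,u_h(x_{I_h},y_{J_h}),\qquad \operatorname{val}(r_1,r_2):=\max_x\min_y U(r;x,y).$$
The counterfactual best-response values are
$$V^{r,x,y}(I):=\max_a\sum_{h\in I}c(h)r(J_h)u_h(a,y_{J_h}),\qquad V^{r,x,y}(J):=\max_b\ -\sum_{h\in J}c(h)r(I_h)u_h(x_{I_h},b).$$
A vector $V\in\mathbb R^{\mathcal I}$ is **optimal at $r$** if $V=V^{r,x,y}$ for some equilibrium $(x,y)$ of $U(r;\cdot,\cdot)$. This is the condition CFR-D requires. The optimal counterfactual value functions of Kovařík and Lisý [2019, Proposition 9] satisfy it.

## 3 Locality and soundness of value functions

In this section, we formalize what a value function sees and how much its errors matter.

### 3.1 Windows

The **knowledge graph** is the bipartite multigraph on $\mathcal I$ in which each $h\in S$ is an edge between $I_h$ and $J_h$. Its connected components are the common-knowledge public states. Its balls correspond to the order-$k$ knowledge sets of Zhang and Sandholm [2021].

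**Definition 1** (Local value function). The **window of order $k$** at $X\in\mathcal I$ is the restriction of $r$ to the infosets within distance $k$ of $X$. A value function $R\to\mathbb R^{\mathcal I}$ is **$K$-local** if its output at each $X$ depends only on the window of order $K$ at $X$.

A local value function may depend on the rules of the game in any way. Only its access to the range is limited.

### 3.2 The gap of a value vector

A solver uses values to estimate what each player would gain by changing their trunk strategy. We measure how far these gains are underestimated.

**Definition 2** (Gap). The **gap** of $W\in\mathbb R^{\mathcal I}$ at $r\in R$ is
$$\operatorname{gap}(W;r):=\max_{r'\in R}\Big[\operatorname{val}(r_1',r_2)-\operatorname{val}(r_1,r_2')-\langle r'-r,W\rangle\Big].$$

The function $\operatorname{val}$ is concave in $r_1$ and convex in $r_2$, being a minimum, respectively a maximum, of linear functions (cf. [Wiggers et al., 2016]). The gap is the usual error of an approximate subgradient of such a function.

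**Lemma 3** (Properties of the gap). The gap is non-negative and 1-Lipschitz in $W$ with respect to the $\ell_1$ norm. For all continuation strategies $x,y$,
$$\operatorname{gap}(W;r)\le\langle r,W\rangle+\max_{r'\in R}\langle r',V^{r,x,y}-W\rangle. \tag{2}$$
If $V$ is optimal at $r$, then $\langle r,V\rangle=0$ and $\operatorname{gap}(V;r)=0$.

**Proof.** Taking $r'=r$ gives non-negativity, and $\|r'-r\|_\infty\le1$ gives the Lipschitz property. Inequality (2) follows from
$$\operatorname{val}(r_1',r_2)-\operatorname{val}(r_1,r_2')\le\max_{x'}U(r_1',r_2;x',y)-\min_{y'}U(r_1,r_2';x,y')=\langle r',V^{r,x,y}\rangle.$$
When $r'=r$ and $(x,y)$ is an equilibrium, the middle expression is zero. Together with (2), this gives the last claim. □

## 4 Motivation: depth-limited solving with inexact values

Let $u_0(\rho)$ be the bilinear utility collected at terminal histories of the trunk, where $\rho$ is a pair of trunk strategies in sequence form. In iteration $t$, a depth-limited solver proposes $\rho^t$ with range $r^t$ and receives a vector $W^t$. The sum of the players' regrets is
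$$\mathrm{Reg}_T=\max_{\rho'}\sum_{t=1}^T\Big[u_0(\rho_1',\rho_2^t)-u_0(\rho_1^t,\rho_2')+\langle r'-r^t,W^t\rangle\Big],$$
where $r'$ is the range of $\rho'$. Running CFR in the trunk gives $\mathrm{Reg}_T=O(\sqrt T)$ for any bounded sequence $W^t$ [Zinkevich et al., 2008]. The standard argument then gives the following.

**Proposition 4** (A small gap suffices). The average trunk strategy $\bar\rho$ extends to a profile in the whole game with exploitability at most
$$\frac1{2T}\Big(\mathrm{Reg}_T+\sum_{t=1}^T\operatorname{gap}(W^t;r^t)\Big).$$

**Proof.** Let $\Phi:=u_0+\operatorname{val}$, viewed as a function of $\rho$. Apply the minimax theorem to the game in which player 1's trunk strategy is frozen. It shows that $\bar\rho_1$ extends to a strategy that guarantees $\min_{\rho_2'}\Phi(\bar\rho_1,\rho_2')$, and similarly for player 2. Since $\Phi$ is concave-convex,
$$\Phi(\rho_1',\bar\rho_2)-\Phi(\bar\rho_1,\rho_2')\le\frac1T\sum_t\big[\Phi(\rho_1',\rho_2^t)-\Phi(\rho_1^t,\rho_2')\big].$$
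Each summand is at most the corresponding regret term plus $\operatorname{gap}(W^t;r^t)$. □

A large gap is also a real defect. Suppose that $u_0=0$, and add the side payment $-\langle r_1',W_1\rangle+\langle r_2',W_2\rangle$ whenever the players choose the range $r'$. A solver that receives $W$ at $r$ now sees no regret, while the best extension of its strategy has exploitability exactly $\operatorname{gap}(W;r)/2$. A value function meant for trunks with arbitrary rewards therefore needs a small gap.

## 5 Local value functions learned by regression

### 5.1 The definition of the learned values

A **training distribution** is the law of a random triple $(r,x,y)$ in which $(x,y)$ is an equilibrium at $r$. The label is $V=V^{r,x,y}$. The coordinates of $r$ may be dependent, and the equilibrium may be selected arbitrarily. We write $\mathcal F_k(X)$ for the $\sigma$-algebra generated by the window of order $k$ at $X$.

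**Definition 5** (Predictors and ensembles). For $k\ge1$, the **least-squares predictor of order $k$** is
$$W_k(X):=\mathbb E[V(X)\mid\mathcal F_k(X)].$$
For a probability vector $w=(w_1,\dots,w_K)$, the corresponding **ensemble** is $W_w:=\sum_k w_kW_k$. It is **uniform** if $w_k=1/K$ for all $k$.

Thus $W_k$ minimizes the squared loss among all $k$-local value functions, and $W_w$ is $K$-local. Apart from the knowledge graph, fitting them requires only ranges and labels.

### 5.2 Properties of the learned values

Let $A_0\le A$ be the least number such that every $u_h$ has at most $A_0$ distinct rows *or* at most $A_0$ distinct columns.

**Theorem 6** (Ensembles are sound). For every game, training distribution, and probability vector $w$,
$$\mathbb E\operatorname{gap}(W_w;r)\le 8\,\|w\|_\infty\,\min\big\{\ln(1+2AB),\ B\ln(1+2A_0)\big\}.$$
In particular, the uniform ensemble has expected gap at most $8\ln(1+2AB)/K$.

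The proofs of the results in this section are in the appendix. The idea behind Theorem 6 is as follows. The prediction $W_k(I)$ is at least the best-response value against $I$'s forecast of the opponent's strategy. The difficulty is that different neighbors of an infoset $J$ forecast $y_J$ differently. However, for adjacent $I$ and $J$ the windows interlace:
$$\mathcal F_1(I)\subset\mathcal F_2(J)\subset\mathcal F_3(I)\subset\cdots,\qquad \mathcal F_2(I)\subset\mathcal F_3(J)\subset\mathcal F_4(I)\subset\cdots. \tag{3}$$
The difference between $J$'s forecast of order $k+1$ and $I$'s forecast of order $k$ is therefore an increment of a bounded martingale. A sum of $K$ such differences has size $O(1)$, so their average has size $O(1/K)$.

Trained models only approximate $W_k$. Put $c(X):=\sum_{h\in X}c(h)$ and consider the loss $\mathbb E\sum_X(W(X)-V(X))^2/c(X)$. Suppose each model is within $\delta$ of the best loss possible for its window. By Lemma 3 and the Cauchy–Schwarz inequality, the bound then grows by at most $(2\delta\sum_hc(h))^{1/2}$. So soundness is governed by the *excess* loss, even when the loss itself is large.

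Theorem 6 concerns ranges drawn from the training distribution, whereas a solver chooses its own. A suitable training distribution removes this restriction.

**Corollary 7** (Soundness at every range). Let $\epsilon>8\ln(1+2AB)/K$. For all sufficiently small $\eta>0$, there is a training distribution over ranges rounded down to multiples of $\eta$ with the following property. The uniform ensemble, applied to the rounded input, has gap at most $\epsilon$ at every $r\in R$. With this value function, the bound of Proposition 4 for CFR is $\epsilon/2+O(1/\sqrt T)$.

The corollary is an existence statement, and we do not claim that the distribution is easy to find. Our next result shows that no other local method has an essentially better guarantee.

**Theorem 8** (Limits of local value functions). Let $K\ge1$ and let $n\ge2$ be even. There are a game with $B=1$ and a distribution of ranges such that every $K$-local value function $W$ satisfies
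$$\mathbb E\operatorname{gap}(W;r)\ge\frac1{112}\min\Big\{1,\frac nK\Big\}.$$
The game can be chosen to have either one of the following properties.

(i) $A\le2^n$.

(ii) Every play below $S$ has at most $D=2\lceil\log_2n\rceil+3$ moves, each with at most $9D^2$ actions.

Consequently, for bounded $B$ and $\epsilon<1/112$, the worst-case order of knowledge needed for gap $\epsilon$ is $\Theta(\log A/\epsilon)$, and averaged regression attains it. For subgames with $D$ moves and $9D^2$ actions per move, the order lies between $2^{\Omega(D)}/\epsilon$ and $2^{O(D\log D)}/\epsilon$.

### 5.3 The rationale behind the ensemble

We now explain why we use the gap, several window sizes, and the squared loss. All examples below have $A=2$, $B=1$, and ranges with independent coordinates.

First, Theorem 6 does not say that distant parts of the range have little influence on optimal values.

**Example 9.** For every $K$, there are a game, a range distribution, and an infoset $Q$ whose optimal value is unique and equal to $\pm1/4$, such that every $K$-local $W$ has $\mathbb E|W(Q)-V(Q)|\ge1/4$.

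No local model estimates this value better than the constant $0$, yet the uniform ensemble has expected gap $O(1/K)$.

Second, $W_K$ has the smallest loss in the ensemble, so it is tempting to use it alone. This works for most $K$, at a slower rate.

**Proposition 10** (Single windows). For every game and training distribution,
$$\sum_{k\ge1}\big(\mathbb E\operatorname{gap}(W_k;r)\big)^2\le16B\ln A.$$

Both the exceptional orders and the slower rate do occur.

**Example 11.** Let $K\ge2$. There are a game and a training distribution with $\mathbb E\operatorname{gap}(W_K;r)\ge1/8$. There are others with $\mathbb E\operatorname{gap}(W_k;r)\ge1/(8\sqrt{2K})$ for all $2\le k\le K$.

Mixing the most accurate model with less accurate ones can thus reduce the gap from a constant to $O(1/K)$.

Finally, value networks are also trained with other losses [Kovařík et al., 2023]. The theorem does not extend to all of them.

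**Example 12.** For every $K$, there are a game and a training distribution for which every ensemble of the predictors of orders $1,\dots,K$ that minimize the *absolute* loss has gap at least $1/8$.

### 5.4 Other approaches to limited knowledge

Knowledge-limited subgame solving [Zhang and Sandholm, 2021; Liu et al., 2023] searches a low-order knowledge set and states its safety guarantees relative to a blueprint strategy. Our guarantees need no blueprint and concern learned value functions.

Each step of a first-order method only uses neighbors in the knowledge graph. Mirror-prox [Nemirovski, 2004] therefore already computes local strategies with error $O(1/K)$, and we do not claim that exponent as new. Such methods work from the payoff matrices, and their standard bounds involve both players' strategy spaces. Theorem 6 obtains the rate from labels alone, and its second bound needs only one small strategy space.

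Local approximation of linear programs is studied by Kuhn et al. [2016]. Balliu et al. [2025] obtain local solutions by taking expectations of random solutions whose local marginals are unaffected by distant inputs. Optimal values lack that property.

Proposition 10 uses the squared-increment argument familiar from agreement protocols [Aaronson, 2005]. It parallels the result of Błasiok et al. [2023] that loss minimization yields multicalibration for all but a few model sizes. They also use the majority function to show tightness. The cancellation in Theorem 6 removes both the exceptions and the square root in our setting.

Gensbittel et al. [2019] show that no fixed order of beliefs approximates the value uniformly over all zero-sum games. Theorem 8 borrows their idea of showing the players the odd and the even members of a chain. It adds matching rates in the number of plans and an exponential bound in the depth. For the latter we use bisection, as in refereed computation [Feige and Kilian, 1997; Canetti et al., 2011].

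## 6 Conclusion

We studied value functions that are trained on exact labels but see only finitely many orders of knowledge. They can be inaccurate, and a single one can be unsound. Their average over window sizes is sound at the best worst-case rate available to any local method. This rate does not depend on the size of the public state, although it can depend exponentially on the remaining depth. The results concern information rather than running time, and they are relevant to games whose knowledge graphs have large diameter.

## A Appendix

### A.1 An inequality for martingale transforms

Exponential integrability of transforms of bounded martingales is classical. We prove the version we need by the method of Burkholder [1984].

**Lemma 13** (Exponential moment). Let $|f|\le1$, let $\mathcal G_0\subset\dots\subset\mathcal G_N$ be $\sigma$-algebras, and put $m_t:=\mathbb E[f\mid\mathcal G_t]$. For constants $\theta_t\in[0,1]$, the sums $Z_t:=\sum_{s=1}^t\theta_s(m_s-m_{s-1})$ satisfy $\mathbb E[e^{Z_N/2}\mid\mathcal G_0]\le2$.

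**Proof.** For $\theta\in[0,1]$, the function $\psi_\theta(m):=e^{\theta m/2}(3-m)$ is concave on $[-1,1]$, since
$$\psi_\theta''(m)=\theta e^{\theta m/2}\big(\theta(3-m)/4-1\big)\le0.$$
By Jensen's inequality,
$$e^{Z_t/2}(3-m_t)=e^{(Z_{t-1}-\theta_tm_{t-1})/2}\,\psi_{\theta_t}(m_t)$$
is a supermartingale. Its initial value is at most $4$ and its final value is at least $2e^{Z_N/2}$. □

### A.2 Two games that punish wrong answers

Let $n$ be even and let $q$ be a power of two. A **frame** is a tuple $L=(L_1,\dots,L_n)$ of one-dimensional subspaces (lines) that span $\mathbb F_q^n$. Put $L_0=L_{n+1}=\{0\}$ and define the **blocks** $P_i:=L_i+L_{i+1}$ for $0\le i\le n$. Thus $P_0=L_1$ and $P_n=L_n$, and the other blocks are planes.

Player 1 owns the odd blocks and has the view $I(L):=(P_1,P_3,\dots,P_{n-1})$. Player 2 owns the even blocks and has the view $J(L):=(P_0,P_2,\dots,P_n)$. Each view is a direct-sum decomposition of $\mathbb F_q^n$. Hence a uniformly random frame has the following property.

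> (∗) Given a player's view, the pairs $(L_i,L_{i+1})$ in that player's planes are independent. Each is a uniformly random ordered pair of distinct lines among the $q+1$ lines of $P_i$.

An **answer** for block $i$ is a linear form $\alpha_i:P_i\to\mathbb F_q$, submitted privately by the block's owner. Position $i\in\{1,\dots,n\}$ is **in conflict** if $\alpha_{i-1}$ and $\alpha_i$ differ on $L_i$. In both games below, the utility is $+1$ if player 1 wins and $-1$ if player 2 wins.

**The scan game** uses $q=2$. The players submit all their answers at once. If there is no conflict, the utility is $0$. If the first conflict is at position $i+1$, the owner of block $i$ wins. Each player has $2^n$ plans.

**The bisection game** uses $m:=\lceil\log_2n\rceil+1$ and the least power of two $q\ge3m$.

1. Player 2 submits $\alpha_0$ and $\alpha_n$, and player 1 submits $\alpha_{n-1}$. If position $n$ is not in conflict, the game ends with utility $0$. Otherwise, set $(i,j):=(0,n)$.
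2. While $j>i+1$, position $t=\lfloor(i+j)/2\rfloor$ is tested. The owners submit $\alpha_{t-1}$ and $\alpha_t$, unless they did so earlier. Set $j:=t$ if $t$ is in conflict, and $i:=t$ otherwise.
3. The owner of block $i$ wins.

The players observe only their views, their own answers, and the results of the tests. There are at most $D=2m+1$ moves, each with at most $q^2\le36m^2\le9D^2$ actions.

Fix a linear form $\varphi$ on $\mathbb F_q^n$. An answer is **right** if $\alpha_i=\varphi|_{P_i}$, and a plan is **truthful** if it gives only right answers. The rules of the games do not involve $\varphi$. In both games, a plan of player 2 determines $\alpha_0$ and $\alpha_n$.

**Lemma 14** (Wrong answers do not pay). In both games, two truthful plans give utility $0$. Against a truthful opponent, the expected utility conditional on the player's view satisfies the following.

(i) For every plan of player 1, it is at most $0$.

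(ii) For every plan of player 2 with $\alpha_0$ right, it is at least $0$. It is at least $1/3$ if in addition $\alpha_n$ is wrong.

**Proof.** Right answers never conflict, which gives the first claim. Call an answer for a plane $P_i$ **lucky** if it is wrong but agrees with $\varphi$ on $L_i$. A wrong answer agrees with $\varphi$ on exactly one line of $P_i$.

In the scan game, let $i$ be the player's first wrongly answered block. (If there is none, the utility is $0$.) By assumption $i\ge1$. If $i<n$, the player wins when $\alpha_i$ is lucky and loses otherwise. By (∗), the winning probability is $1/3$. If $i=n$, the player loses surely.

In the bisection game, player 2 cannot win through block $0$, because $\alpha_0$ is right. A player who wins through a plane $P_i$ has no conflict at $i$ and a conflict at $i+1$, so $\alpha_i$ is lucky.

Against a truthful opponent, a test only reveals whether the player's own answer agrees with $\varphi$ on the tested line. Before $\alpha_i$ is submitted, all tested lines belong to the player's other blocks. By (∗), $L_i$ is still uniform at that moment, so $\alpha_i$ is lucky with conditional probability at most $1/(q+1)$. The player answers at most $m$ planes and therefore wins with probability at most $m/(q+1)\le1/3$.

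If player 1's answer $\alpha_{n-1}$ is right, the utility is $0$. If it is wrong, position $n$ is in conflict with probability $q/(q+1)\ge2/3$, so player 1 loses with probability at least $1/3$. This proves (i). If player 2's answer $\alpha_n$ is right, the utility is $0$. If it is wrong, position $n$ is surely in conflict, so player 2 loses with probability at least $2/3$. This proves (ii). □

### A.3 Proofs

**Proof of Theorem 6.** Write $W=W_w$ and $\lambda=\|w\|_\infty$.

*Step 1: reduction to forecast differences.* Since $r(X)$ is $\mathcal F_k(X)$-measurable, Lemma 3 gives $\mathbb E\langle r,W\rangle=\mathbb E\langle r,V\rangle=0$. Define continuation strategies
$$\bar x_I:=\sum_kw_k\,\mathbb E[x_I\mid\mathcal F_{k+1}(I)],\qquad\bar y_J:=\sum_kw_k\,\mathbb E[y_J\mid\mathcal F_{k+1}(J)],$$
and put $\bar V:=V^{r,\bar x,\bar y}$. For a history $h$ and a plan $a$ at $I_h$, let $f_{h,a}:=u_h(a,y_{J_h})$. Define the linear operator
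$$T_hf:=\sum_kw_k\big(\mathbb E[f\mid\mathcal F_{k+1}(J_h)]-\mathbb E[f\mid\mathcal F_k(I_h)]\big).$$

Fix $I\in\mathcal I_1$. Every plan $a$ satisfies $V(I)\ge\sum_{h\in I}c(h)r(J_h)f_{h,a}$. The factors $r(J_h)$ are $\mathcal F_1(I)$-measurable, so
$$W(I)\ge\sum_{h\in I}c(h)r(J_h)\sum_kw_k\,\mathbb E[f_{h,a}\mid\mathcal F_k(I)].$$
On the other hand,
$$\bar V(I)=\max_a\sum_{h\in I}c(h)r(J_h)\sum_kw_k\,\mathbb E[f_{h,a}\mid\mathcal F_{k+1}(J_h)].$$
With $Z_{h,a}:=T_hf_{h,a}$, it follows that $\bar V(I)-W(I)\le\max_a\sum_{h\in I}c(h)r(J_h)Z_{h,a}$. Inequality (2) now gives
$$\mathbb E\operatorname{gap}(W;r)\le\mathbb Ee_1+\mathbb Ee_2,\qquad e_1:=\max_{r_1'\in R_1}\ \max_{(a_I)}\ \sum_hc(h)\,r'(I_h)\,r(J_h)\,Z_{h,a_{I_h}}, \tag{4}$$
where $e_2$ is defined with the players exchanged. By symmetry, it suffices to bound $\mathbb Ee_1$.

*Step 2: cancellation.* Let $|f|\le1$, and split $T_hf/\lambda=Z'+Z''$ into the terms with odd and even $k$. Each part has the form in Lemma 13 for one of the two filtrations in (3), with multipliers alternating between $w_k/\lambda$ and $0$. Both filtrations contain $\mathcal F_1(I_h)$ from the start. Since $e^{(Z'+Z'')/4}\le\frac12(e^{Z'/2}+e^{Z''/2})$, we obtain
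$$\mathbb E\big[e^{T_hf/(4\lambda)}\mid\mathcal F_1(I_h)\big]\le2. \tag{5}$$

*Step 3: the first bound.* By (1), the coefficients $c(h)r'(I_h)r(J_h)$ in (4) sum to at most $1$. Convexity of the exponential and $r'\le1$ give
$$e^{e_1/(4\lambda)}\le1+\sum_hc(h)r(J_h)\sum_ae^{Z_{h,a}/(4\lambda)},$$
where $a$ runs over one representative of each distinct row of $u_h$. By (5), the right-hand side has expectation at most $1+2AB$. Jensen's inequality yields $\mathbb Ee_1\le4\lambda\ln(1+2AB)$.

*Step 4: the second bound.* In the same way, (5) shows that any family of at most $A_0$ random variables $g_j\in[-1,1]$ satisfies
$$\mathbb E\big[\max\{0,\max_jT_hg_j\}\mid\mathcal F_1(I_h)\big]\le4\lambda\ln(1+2A_0)=:\gamma. \tag{6}$$
Choose maximizers $r^*$ and $(a^*_I)$ in (4). They can be chosen measurably, since $r^*$ can be taken among the finitely many vertices of $R_1$. Put $\Psi_h:=r^*(I_h)Z_{h,a^*_{I_h}}$. We claim that $\mathbb E[\Psi_h\mid\mathcal F_1(I_h)]\le\gamma$.

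If $u_h$ has at most $A_0$ distinct rows, the claim follows directly from (6). Otherwise, let $b$ run over its at most $A_0$ distinct columns, and let $\pi_h(b)$ be the total probability that $y_{J_h}$ gives to column $b$. With $g_b:=r^*(I_h)u_h(a^*_{I_h},b)$, we have $\Psi_h=\sum_bg_b\,T_h\pi_h(b)$. Conditional expectations are self-adjoint, and all $\sigma$-algebras in $T_h$ contain $\mathcal F_1(I_h)$. Therefore
$$\mathbb E[\Psi_h\mid\mathcal F_1(I_h)]=\mathbb E\Big[\sum_b\pi_h(b)\,T_hg_b\ \Big|\ \mathcal F_1(I_h)\Big]\le\gamma$$
by (6). Summing over $h$ gives $\mathbb Ee_1=\sum_hc(h)\,\mathbb E[r(J_h)\Psi_h]\le B\gamma$. □

**Proof of Corollary 7.** Let $R^\downarrow$ be the set of non-negative vectors dominated by an element of $R$. It is a product of polytopes, satisfies (1), and has the same $B$. Lemma 3 and Theorem 6 use nothing else about $R$, so they hold for $R^\downarrow$. The corresponding gap $\operatorname{gap}^\downarrow$ is at least the original one.

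Let $R_\eta\subset R^\downarrow$ be the finite set of rounded ranges, and fix an equilibrium for each of them. For a distribution $\mu$ on $R_\eta$, let $W^\mu$ be the uniform ensemble for the training distribution $(1-\eta)\mu+\eta\,\mathrm{Unif}(R_\eta)$. This distribution has full support, so $g_r(\mu):=\operatorname{gap}^\downarrow(W^\mu(r);r)$ is continuous in $\mu$. Since $g_r\ge0$, Theorem 6 gives
$$\sum_r\mu(r)g_r(\mu)\le\frac{8\ln(1+2AB)}{(1-\eta)K}.$$

Map $\mu$ to the set of distributions supported on $\arg\max_rg_r(\mu)$. This correspondence has a closed graph and non-empty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point, the sum above equals $\max_rg_r(\mu)$.

Finally, $\operatorname{val}$ is Lipschitz and $|W^\mu(X)|\le c(X)$. Rounding therefore changes the gap by $O(\eta)$, with a constant that depends only on the game. Taking $\eta$ small completes the proof. □

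**Proof of Proposition 10.** Let $e_{1,k}$ and $e_{2,k}$ be the quantities in (4) when $w$ is concentrated on $k$. Let $\pi_h$ be the distribution that $y_{J_h}$ induces on the distinct columns of $u_h$, and put
$$\Delta_{h,k}:=\big\|\mathbb E[\pi_h\mid\mathcal F_{k+1}(J_h)]-\mathbb E[\pi_h\mid\mathcal F_k(I_h)]\big\|_1.$$
Then $|Z_{h,a}|\le\Delta_{h,k}$. By (1) and the Cauchy–Schwarz inequality,
$$(\mathbb Ee_{1,k})^2\le\mathbb E\sum_hc(h)r(J_h)\Delta_{h,k}^2.$$

For a martingale of probability vectors, Pinsker's inequality bounds the expected squared $\ell_1$ increment by twice the expected decrease in entropy. Applying this to the two filtrations in (3) gives $\mathbb E[\sum_k\Delta_{h,k}^2\mid\mathcal F_1(I_h)]\le4\ln A$. Hence $\sum_k(\mathbb Ee_{1,k})^2\le4B\ln A$, and the same holds for $e_{2,k}$. The claim follows from (4) and $(s+t)^2\le2s^2+2t^2$. □

The remaining proofs specify a bipartite multigraph with a probability $c(h)$ and a subgame on each edge. They all use the following trunk. Chance draws an edge, and each player learns their endpoint and privately decides whether to stay. If either player leaves, the game ends with utility $0$. For this trunk, $R=[0,1]^{\mathcal I}$ and $B=1$.

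**Proof of Theorem 8.** We use the scan game for (i) and the bisection game for (ii). Let $\ell$ be the least odd integer with $\ell n\ge K$.

*Step 1: the game.* Each view from Section A.2 is an infoset. Let $N_J$ be the number of frames with view $J$. There are three kinds of histories.

- For each frame $L$, we join $I(L)$ to $J(L)$ by a path of $\ell$ histories with new inner infosets. Each has weight $1$. Below the $t$-th history, the game for $L$ is played with its utility multiplied by $(-1)^{t+1}$.
- For each view $J$ and each set $Y$ of linear forms on its block $P_0$, we add an **anchor**. This is an infoset of player 1 joined to $J$ by a single history, with weight $6N_J/2^q$ and utility $\mathbf 1[\alpha_0\in Y]$.
- For each view $J$, we add a **probe** $Q_J$. This is an infoset of player 1 joined to $J$ by a single history, with weight $N_J/3$ and utility $f_J(\alpha_n)$. Here $f_J$ equals $1$ on half of the linear forms on $P_n$ and $0$ on the rest.

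Below an anchor or probe, player 1 does not move, and the game ends after player 2's initial submissions. We obtain $c$ by normalizing the weights. The probes then have total probability $1/(3\ell+19)$. Properties (i) and (ii) follow from Section A.2.

*Step 2: the ranges.* For a linear form $\varphi$ on $\mathbb F_q^n$, let $r^\varphi$ equal $\mathbf 1[\varphi|_{P_0}\notin Y]$ at each anchor, $1/2$ at each probe, and $1$ elsewhere. We draw $\varphi$ uniformly.

We claim that truthful play is an equilibrium at $r^\varphi$, and that it remains one if the probes' ranges are changed arbitrarily within $[0,1]$. It suffices to check each infoset separately.

At an inner infoset of a path, the two histories cancel for every plan. At a view of player 1, Lemma 14(i) applies. At a view $J$ of player 2, consider the change in utility caused by a deviation, measured with the unnormalized weights and divided by $N_J$.

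- Suppose $\alpha_0$ is wrong. A quarter of the sets $Y$ contain $\alpha_0$ but not $\varphi|_{P_0}$, so the anchors add $3/2$. The paths add at least $-1$ and the probe adds at least $-1/3$. The total is positive.
- Suppose $\alpha_0$ is right. The anchors add $0$. By Lemma 14(ii), the paths add at least $\frac13\mathbf 1[\alpha_n\text{ wrong}]$. The probe subtracts at most that amount.

Since player 2 minimizes, the claim follows.

For every $r'$ that differs from $r^\varphi$ only at the probes, we thus have $\operatorname{val}(r')=\sum_Jc(Q_J)\,r'(Q_J)\,f_J(\varphi|_{P_n})$. Choosing each $r'(Q_J)\in\{0,1\}$ optimally in Definition 2 gives
$$\operatorname{gap}(W;r^\varphi)\ge\frac12\sum_J\big|c(Q_J)f_J(\varphi|_{P_n})-W(Q_J)\big|. \tag{7}$$

*Step 3: what a probe can see.* Only the anchors' ranges depend on $\varphi$. Suppose an anchor of $J'$ lies within distance $K$ of $Q_J$. Then there is a sequence of views $J'=X_0,X_1,\dots,X_t=J$ in which consecutive views share a frame and $2+\ell t\le K\le\ell n$. In particular, $t<n$. As both numbers are even, $t\le n-2$.

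Put $\Lambda_i:=L_1+\dots+L_i$. This subspace is determined by player 2's view for odd $i$ and by player 1's view for even $i$. Consecutive views share a frame, so
$$P_0(J')=\Lambda_1(X_0)\subset\Lambda_2(X_1)\subset\dots\subset\Lambda_{t+1}(J)\subset\Lambda_{n-1}(J).$$
Hence $W(Q_J)$ depends only on the restriction of $\varphi$ to $\Lambda_{n-1}(J)$.

Since $\mathbb F_q^n=\Lambda_{n-1}(J)\oplus P_n(J)$, the bit $f_J(\varphi|_{P_n})$ is fair and independent of $W(Q_J)$. Each absolute value in (7) therefore has expectation at least $c(Q_J)/2$. Using $\ell<K/n+2$, we conclude that
$$\mathbb E\operatorname{gap}(W;r^\varphi)\ge\frac1{12\ell+76}\ge\frac1{12K/n+100}\ge\frac1{112}\min\Big\{1,\frac nK\Big\}.\qquad\square$$

**Proof of Examples 9 and 11.** Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Let $\theta$ be a probability vector for which $\sum_j\theta_j\xi_j$ is never zero, and let $s$ be the sign of this sum.

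Player 2 has infosets $J_0,\dots,J_n$ with actions $b=\pm1$. Player 1 has the following infosets, where $1\le j\le n$.

- $I_j$ has actions $a=\pm1$. It is joined to $J_{j-1}$ with utility $ab$ and to $J_j$ with utility $-ab$.
- $C_j$ and $C_j'$ are joined to $J_j$ with utilities $-\theta_jb$ and $\theta_jb$.
- $Q$ and $Q'$ are joined to $J_0$ with utilities $b$ and $-b$. In addition, $Q$ is joined to $J_1$ with utility $0$.

The histories joining $Q$ and $Q'$ to $J_0$ have probability $1/4$ each. The others share the remaining probability equally. We set $r(C_j)=(1+\xi_j)/2$ and $r(C_j')=r(Q)=r(Q')=1/2$, and $r=1$ elsewhere.

Let $y_j$ be the mean action at $J_j$, and put $\tau:=\sum_j|y_j-y_{j-1}|$. Up to a positive factor, player 2 minimizes
$$\tau-\tfrac12\sum_j\theta_j\xi_jy_j\ \ge\ \tfrac12\tau-\tfrac12y_0\sum_j\theta_j\xi_j,$$
with equality when $\tau=0$. The unique minimizer is $y_0=\dots=y_n=s$. Hence $V(Q)=s/4$ and $V(Q')=-s/4$.

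The infoset $C_j$ is at distance $2j$ from $Q$ and $2j+2$ from $Q'$. If $\theta_n=1$ and $2n>K$, the window of order $K$ at $Q$ is independent of $s$. This proves Example 9.

Changing $r(Q)$ and $r(Q')$ to a common value in $\{0,1\}$ does not change $\operatorname{val}$. Therefore $\operatorname{gap}(W;r)\ge\frac12|W(Q)+W(Q')|$. Put $M_j:=\mathbb E[s\mid\xi_1,\dots,\xi_j]$. For $k\in\{2j,2j+1\}$ with $1\le j\le n$, we get
$$\mathbb E\operatorname{gap}(W_k;r)\ge\tfrac18\,\mathbb E|M_j-M_{j-1}|\ge\tfrac18\,\mathbb E[\xi_j(M_j-M_{j-1})]=\tfrac18\,\mathbb E[\xi_js].$$
For the first part of Example 11, take $n=\lfloor K/2\rfloor$ and $\theta_n=1$. For the second, take the odd $n\in\{K-1,K\}$ and uniform $\theta$. Then
$$\mathbb E[\xi_js]=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}\ge\frac1{\sqrt{2K}}.\qquad\square$$

**Proof of Example 12.** Take two copies of the preceding construction with $\theta_n=1$ and $2n>K$, and remove their infosets $Q$ and $Q'$. Keep all signs independent, but let the two decisive signs $s,s'$ equal $+1$ with probability $2/5$.

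Add three infosets of player 1, each with range $1/2$. The first is joined to $J_0$ in the first copy, and the second to $J_0$ in the second copy, both with utility $b$. The third is joined to both copies of $J_0$ with utility $-b$. These four histories have probability $1/8$ each, and the others share the rest equally.

As before, the labels of the three infosets are $s/8$, $s'/8$, and $-(s+s')/8$. They are independent of the windows of order at most $K$ at these infosets. The absolute loss is thus minimized by their medians, which are $-1/8$, $-1/8$, and $0$ for every order, and hence for every ensemble. Raising all three ranges to $1$ does not change $\operatorname{val}$, so the gap is at least $\frac12\cdot\frac14=\frac18$. □
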